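# The Neighborhood Complexity of Amortized Structural Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized structural variational inference (ASVI) generates latent variables one at a time, each from a factor that reads a neighborhood of the data. We determine how large these neighborhoods must be. For hidden Markov random fields with exponentially decaying, nondegenerate influences, the least average neighborhood size that achieves a per-site gap $\varepsilon$ is bounded above and below by an averaged weak coloring number of the latent graph, at radius of order $\log(1/\varepsilon)$. It equals $\log_2\log(1/\varepsilon)+O(1)$ for state-space models and has order $\log^{d-1}(1/\varepsilon)$ on grids of dimension $d\ge2$. It is polylogarithmic in $1/\varepsilon$ on planar graphs and polynomial on expanders. The lower bound holds for every generation order and every inference function, and needs no mixing assumption. For state-space models we also prove a nearly tight tradeoff between neighborhood size and shared memory, which covers recurrent and attention encoders of finite precision. In a Gaussian model, the same graph parameter governs the bias of the parameter estimate.

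## 1 INTRODUCTION

Variational inference replaces a posterior by the closest member of a tractable family. Amortized methods obtain the local variational parameters from a learned function of the data. For dependent latent variables, Fan et al. (2026) proposed ASVI, in which the variational distribution retains latent dependencies and each factor reads a neighborhood of observations. Their risk bound is the sum of a statistical term and an amortization gap.

Their work is motivated by the question of whether the cost per observation can stay bounded as the sample size $n$ grows. Their risk bound makes this concrete: *how many observations must a typical factor read for the gap to be of order $1/n$?* For a state-space model, their Corollary 1 asserts that one observation gives nearly this rate. For general latent graphs they leave the gap unevaluated.

Some obstructions are known. Bayer et al. (2021) show that omitting future observations creates a "conditioning gap" that can distort the learned model, and Turner and Sahani (2011) study variational bias in time series. Margossian and Blei (2024) show that local factorized encoders cannot close the amortization gap in hidden Markov models. On the positive side, exponential forgetting justifies windows of length $O(\log(1/\varepsilon))$ (Aicher et al., 2019), and Chagneux et al. (2022) control smoothing errors through the errors of the variational kernels.

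Another literature concerns the order of generation. Webb et al. (2018) construct inference graphs that are exact and locally minimal. Białas et al. (2022) and Biswal et al. (2026) choose orders that shrink the conditioning sets of spin samplers, and Schäfer et al. (2021) obtain polylogarithmic conditioning sets for Gaussian processes. Kim-Morgen et al. (2026) identify the contiguous memory of an exact sampler with graph bandwidth, and Tsui et al. (2026) bound the number of exact parallel generation steps by treedepth. These works do not give the optimal neighborhood size of an approximate encoder. The difficulty is that an approximate encoder can pass information about unread observations through the latent values it has already generated.

We solve this problem by connecting it to the weak coloring numbers of Kierstead and Yang (2003). Our contributions are the following.

1. On every graph of bounded degree, we bound the optimal neighborhood size from both sides by one graph parameter (Theorem 1). For state-space models and gap $1/n$, the optimum is $\log_2\log n+O(1)$. Generation in time order requires order $\log n$.
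2. We show that hidden layers do not restore constant cost. For a class of chains, an encoder with $s$ observations and $\beta$ bits of shared memory per site must satisfy $(\beta+1)(s+1)2^s\gtrsim\log(1/\varepsilon)$. For finite state spaces this is tight up to the factor $s+1$ (Theorem 2).
3. We show that these neighborhoods give the parametric risk up to a logarithm (Corollary 2). In a Gaussian model, substantially smaller ones force a bias larger than $n^{-1/2}$ (Theorem 3).

Section 2 defines the models and encoders. Section 3 states the results, Section 4 specializes them to state-space models, and Section 5 discusses their scope. The proofs are in the supplementary materials.

## 2 STRUCTURED ENCODERS AND THEIR COST

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. The latent variables $Z$ and observations $X$ have joint law $P$ with density

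$$p(x,z)\propto\prod_{uv\in E}\psi_{uv}(z_u,z_v)\prod_{v\in V}\psi_v(z_v)\,g_v(x_v\mid z_v).\tag{1}$$

Densities are taken with respect to probability measures $\lambda$ and $\nu$ on standard Borel spaces $\mathcal Z$ and $\mathcal X$, and $g_v$ is the emission density. Except in Theorem 3, we assume that $|\log\psi_{uv}|$, $|\log\psi_v|$ and $|\log g_v|$ are at most $B$. Write $\pi(z\mid x)$ for the posterior, and $\pi_v(\cdot\mid z_S,x)$ for the law of $Z_v$ given $Z_S=z_S$ and $X=x$.

Fix an order $\prec$ on $V$. An *encoder* is a conditional law $q(z\mid x)=\prod_v q_v(z_v\mid z_{\prec v},x)$ whose factors have the form

$$q_v(\cdot\mid z_{\prec v},x)=\gamma_v\big(z_{\prec v},\,x_{C_v},\,W\big).\tag{2}$$

The neighborhoods $C_v\subseteq V$ are arbitrary fixed sets, and the $\gamma_v$ are arbitrary measurable maps into probability measures. The *shared memory* $W=W(x,z)$ takes at most $2^{\beta n}$ values. It may hold weights fitted to the same data, as well as all hidden activations of a finite-precision network. ASVI with a pretrained inference function has $\beta=0$.

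**Definition 1.** *The neighborhood size and the gap of an encoder are*

$$s=\frac1n\sum_v|C_v|,\qquad \operatorname{gap}(q)=\frac1n\,\mathbb E\,\mathrm{KL}\big(q(\cdot\mid X)\,\|\,\pi(\cdot\mid X)\big).$$

*Let $s^*(\varepsilon)$ be the least $s$ over all orders and all encoders with $\beta=0$ and gap at most $\varepsilon$.*

The gap is the expected per-site loss in the evidence lower bound (ELBO).

For $v\notin S$, let $D_r(v,S)$ be the ball of radius $r$ around $v$ in the graph $G-S$. Given an order, put $D_r(v)=D_r(v,\{u:u\prec v\})$.

**Definition 2.** *The averaged weak coloring numbers are*

$$w_r(G,\prec)=\frac1n\sum_v|D_r(v)|,\qquad w_r(G)=\min_\prec w_r(G,\prec).$$

The usual weak $r$-coloring number is $\min_\prec\max_u|\{v:u\in D_r(v)\}|$. We replace the maximum over $u$ by an average.

Let $\pi^r_v(\cdot\mid z_S,x)$ be the marginal at $v$ obtained from (1) by fixing $z_S$ and $x$ and discarding every factor that involves a vertex outside $D_r(v,S)\cup S$. We use two conditions, each required for all $r\ge0$, $S$, $v\notin S$, $z_S$ and $x$.

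**(F) Forgetting.** For some $A$ and $\rho<1$, we have $\mathrm{TV}(\pi_v^r,\pi_v)\le A\rho^r$.

**(S) Sensitivity.** There are $\kappa\in(0,1)$ and, for each $u$ and $z_u$, two sets $\mathcal X_-,\mathcal X_+$, each of probability at least $\kappa$ under $g_u(\cdot\mid z_u)$, with the following property. If $u\in D_r(v,S)$, then moving $x_u$ from any point of $\mathcal X_-$ to any point of $\mathcal X_+$ changes $\pi_v(\cdot\mid z_S,x)$ by at least $\kappa^{r+1}$ in total variation.

Some condition like (S) is needed, since otherwise an edge of $G$ could carry no interaction.

Call the model *monotone* if $\mathcal Z,\mathcal X\subseteq[0,1]$, neither $\lambda$ nor $\nu$ is a point mass, and

$$\psi_{uv}(z,z')=e^{J_{uv}zz'},\qquad g_v(x\mid z)=e^{xh(z)-a(z)},$$

where the $J_{uv}$ and the difference quotients of $h$ lie in a fixed compact subset of $(0,\infty)$. Ferromagnetic Ising models observed through a noisy binary channel are monotone at every temperature.

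**Proposition 1.** *Condition (F) holds if $G$ is a path, or if $\Delta\tanh B<1$. Condition (S) holds for every monotone model. It also holds for every homogeneous finite-state hidden Markov model of the form (1) whose transition matrix is nonsingular and whose emission laws are not all equal.*

Below, the positive constants $c,C,\Gamma,\varepsilon_0$ depend only on the fixed model quantities, such as $\Delta,B,A,\rho,\kappa$. They do not depend on $n$, the order or the encoder.

## 3 THEORETICAL RESULTS

We first treat arbitrary graphs, then shared memory, and finally parameter estimation.

**Theorem 1.** *Fix an order $\prec$ and an integer $r\ge0$.*

*(a) Under (F), the encoder $q_v=\pi_v^r$ has $\beta=0$, $s=w_r(G,\prec)$ and gap at most $C\rho^r$. On average, its factors read at most $w_{r+1}(G,\prec)$ earlier latent variables.*

*(b) Under (S), every encoder with order $\prec$ satisfies*

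$$s\ \ge\ w_r(G,\prec)-\Gamma^{\,r+1}\big(\operatorname{gap}(q)+\beta\big)^{1/4}.$$

*Consequently, under both conditions and for $\varepsilon\le\varepsilon_0$,*

$$w_{\lfloor c\log(1/\varepsilon)\rfloor}(G)-1\ \le\ s^*(\varepsilon)\ \le\ w_{\lceil C\log(1/\varepsilon)\rceil}(G).\tag{3}$$

The potentials and emissions enter (3) only through the constants in the radius. Part (b) gives the encoder all earlier latent variables for free. By part (a), charging for them would at most double the upper bound, after adjusting $C$. Part (b) does not use (F), so it applies to monotone models in their ordered phase.

**Corollary 1.** *Assume (F) and (S), let $1/n\le\varepsilon\le\varepsilon_0$, and put $\ell=\log(1/\varepsilon)$. The following bounds hold, with constants that may depend on the graph class.*

| Latent graph | $s^*(\varepsilon)$ |
|---|---|
| Path | $\log_2\ell+O(1)$ |
| Any connected graph | at least $c\log\ell$ |
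| Grid $\{1,\dots,L\}^d$, $d\ge2$ | $\Theta(\ell^{d-1})$ |
| Complete binary tree | $\Theta(\ell)$ |
| Planar graph | $O(\ell^3)$ |
| Graph with no $K_t$ minor, $t\ge4$ | $O(\ell^{t-1})$ |
| Vertex expander | $\varepsilon^{-\Theta(1)}$ |

For comparison, a ball of radius $\Theta(\ell)$ has size $\Theta(\ell)$ on a path, $\Theta(\ell^d)$ on a grid and $\varepsilon^{-\Theta(1)}$ on a binary tree. A good order therefore gives an exponential saving on paths and binary trees. On expanders, no order avoids a polynomial cost.

Theorem 1(b) is informative when $\beta$ is small. A network with hidden units at every site has $\beta\ge1$, and the next result covers that range.

**Theorem 2.** *Consider a monotone model on a path, and suppose that $\nu$ has a bounded Lebesgue density. If $\varepsilon\le\varepsilon_0$ and $n\ge\log(1/\varepsilon)$, then every encoder with gap at most $\varepsilon$ satisfies*

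$$(\beta+1)(s+1)\,2^s\ \ge\ c\log(1/\varepsilon).$$

*Conversely, if $\mathcal Z$ is finite, then for every integer $k\ge0$ some encoder has gap at most $\varepsilon$, $s\le k$ and $\beta\,2^k\le C\log(1/\varepsilon)$.*

The memory may be computed from the whole dataset in any way, and every factor may read all of it. Even so, bounded $s$ and $\beta$ leave a gap bounded away from zero. Each additional observation per factor roughly halves the memory required.

We now turn to estimation. Suppose that the model has a finite-dimensional parameter $\theta$ with interior true value $\theta^*$, and that

$$|\log p_\theta(x,z)-\log p_{\theta^*}(x,z)|\le Cn|\theta-\theta^*|.$$

Let the prior $\Pi$ have a density bounded below near $\theta^*$, and fix $\alpha\in(0,1)$. Following Yang et al. (2020), let $(\widehat q_\theta,\widehat q)$ maximize

$$\int\mathrm{ELBO}(\theta,q)\,q_\theta(d\theta)-\alpha^{-1}\mathrm{KL}(q_\theta\|\Pi)$$

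over all $q_\theta$ and over a class of encoders. Let $D^{(n)}_\alpha(\theta,\theta^*)$ be $1/n$ times the Rényi divergence of order $\alpha$ between the two laws of $X$.

**Corollary 2.** *Suppose that (F) holds at $\theta^*$ and that the class contains the corresponding encoder of Theorem 1(a), with $r=\lceil\log n/\log(1/\rho)\rceil$. Then*

$$\mathbb E\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q_\theta(d\theta)=O\Big(\frac{\log n}{n}\Big).$$

A large gap does not by itself imply poor estimation, so a converse needs its own argument. Let $L_G$ be the graph Laplacian, and consider

$$Z\sim\mathcal N\big(0,\theta(I+L_G)^{-1}\big),\qquad X\mid Z\sim\mathcal N(Z,\theta I),\qquad\theta^*=1.\tag{4}$$

Fix an order, neighborhoods $C_v$ and a constant $M\ge\sqrt{\Delta+2}$. Use the linear Gaussian encoders

$$Z_v=\sum_{u\prec v}a_{vu}Z_u+\sum_{u\in C_v}b_{vu}X_u+\sigma_v\xi_v,\qquad \sum_u b_{vu}^2\le M^2,\quad\sigma_v\ge1/M,\tag{5}$$

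where the $\xi_v$ are independent standard normal variables. Let $(\theta^\dagger,q^\dagger)$ maximize the expected ELBO over $\theta>0$ and (5).

**Theorem 3.** *A maximizer exists. Every maximizer has $\theta^\dagger\ge1$ and satisfies, for all $r\ge0$,*

$$s\ \ge\ w_r(G,\prec)-\Gamma^{\,r+1}(\theta^\dagger-1)^{1/8}.$$

*Conversely, if $C_v\supseteq D_r(v)$ for all $v$, then $\theta^\dagger-1\le C\big(\Delta/(\Delta+2)\big)^r$. The constants depend only on $\Delta$ and $M$.*

Thus (3) also describes the least neighborhood size that gives bias at most $\varepsilon$ in this model. On any growing sequence of connected graphs, bounded neighborhoods leave a bias bounded away from zero. On a path, the least size that gives bias $n^{-1/2}$ is $\log_2\log n+O(1)$.

## 4 CONSEQUENCES FOR STATE-SPACE MODELS

An optimal order for a chain is a truncated form of nested dissection (George, 1973). Choose $2^k$ of order $\log n$. First generate the states at multiples of $2^k$, using windows of length $O(\log n)$. Then generate the midpoint of each remaining interval from its two endpoints and the observations inside it, and repeat. The first stage reads $O(n)$ observations in total, and each of the $k$ later stages reads at most $n$. Every factor has at most two latent parents.

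Time order is much more expensive. It has $w_r(G,\prec)\ge(r+1)/2$ for $r<n$. By Theorem 1(b), a pretrained encoder in this order needs $s\ge c\log n$ to achieve gap $1/n$.

These results also correct Corollary 1 of Fan et al. (2026). Take the scalar case of their model, with transition and emission laws truncated to fixed intervals as in their proof. Let the autoregressive coefficient be positive, and let the link have a continuous positive derivative. After rescaling, this model is monotone. Their encoder has $s=1$, while $w_1(G,\prec)\ge3/2$ for $n\ge2$. Theorem 1(b) gives $\operatorname{gap}(q)+\beta\ge c$.

The expected gap therefore does not vanish for any network described by $o(n)$ bits, even one fitted to the observed sequence. This includes their networks when the weights have polylogarithmically many bits. The discrepancy arises because their argument approximates the parameters of the prior transition, whereas the posterior transition depends on later observations.

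## 5 CONCLUSION & DISCUSSION

The neighborhood size needed for accurate amortization is governed by the weak coloring numbers of the latent graph. Under (S), it cannot stay bounded on a connected graph as the gap vanishes. With a suitable order, it can grow far more slowly than the size of a ball.

Our lower bounds count the observations and bits on which the factors depend. They do not cover hidden features of unlimited precision, and they do not bound the expected running time of a randomized sampler. Theorem 3 concerns the population objective and the family (5). Two questions remain open: whether the factor $s+1$ in Theorem 2 can be removed, and what replaces the upper bound in (3) when forgetting fails.

# Supplementary Materials

## A Preliminaries

We use Pinsker's inequality and the entropy inequality

$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^f.$$

Let $Q$ be the law of $(X,Z)$ when $X$ has its true law and $Z\sim q(\cdot\mid X)$. In Sections A–C, expectations refer to $Q$ and its extensions. Put $e_v=\mathbb E\,\mathrm{KL}\big(q_v\|\pi_v(\cdot\mid Z_{\prec v},X)\big)$. The chain rule gives

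$$\sum_ve_v=\mathrm{KL}(Q\|P)=n\operatorname{gap}(q).\tag{6}$$

Apply the chain rule again with $Z$ first, and use $I(X;W\mid Z)\le\beta n$. This gives

$$\mathbb E\,\mathrm{KL}\Big(Q(X\in\cdot\mid Z,W)\,\Big\|\,\bigotimes_u g_u(\cdot\mid Z_u)\Big)\le n\big(\operatorname{gap}(q)+\beta\big).\tag{7}$$

## B Proof of Theorem 1

**Part (a).** Relative to the probability measure proportional to $\psi_v\,g_v(x_v\mid\cdot)\,\lambda$, both $\pi_v^r$ and $\pi_v$ have densities in $[e^{-2B\Delta},e^{2B\Delta}]$. Hence

$$\mathrm{KL}(\pi_v^r\|\pi_v)\le\chi^2(\pi_v^r\|\pi_v)\le2e^{4B\Delta}\,\mathrm{TV}(\pi_v^r,\pi_v)\le C\rho^r,$$

and (6) bounds the gap.

The factor at $v$ reads the observations in $D_r(v)$ and the latent variables at earlier vertices adjacent to $D_r(v)$. If $u$ is such a vertex, then $v\in D_{r+1}(u)$. So there are at most $n\,w_{r+1}(G,\prec)$ such pairs $(u,v)$.

**Part (b).** The idea is to resample a few observations so that the data become independent emissions given $(Z,W)$. This erases whatever the encoder has hidden in $Z$ and $W$. We then show that few encoder factors and few posterior conditionals change appreciably.

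Let $\varepsilon>0$ be any upper bound on $\operatorname{gap}(q)+\beta$. Put

$$\delta=\sqrt\varepsilon,\qquad k=\Delta^{r+1},\qquad\tau=\kappa^{r+1}.$$

Every ball of radius $r$ has at most $k$ vertices. By enlarging $\Gamma$, we may therefore assume $\delta\le1/e$.

*Step 1: deficient vertices.* Call $v$ *deficient* if $|C_v|<|D_r(v)|$, and in that case choose $u(v)\in D_r(v)\setminus C_v$. If there are $m$ deficient vertices, then

$$s\ge w_r(G,\prec)-km/n.\tag{8}$$

Let $H$ be the set of vertices that lie in $C_v$ for more than $k/\sqrt\delta$ deficient $v$. Then $|H|\le n\sqrt\delta$. Hence at most $kn\sqrt\delta$ deficient vertices have $u(v)\in H$.

*Step 2: resampling.* We use the coupling of Marton (1986). List the vertices with $H$ first, and let $X_{<u}$ denote the observations listed before $u$. For $u\notin H$, let $a_u$ be the conditional density of $X_u$ given $(Z,W,X_{<u})$. Write $g_u=g_u(\cdot\mid Z_u)$ and $t_u=\mathrm{TV}(a_u,g_u)$.

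Set $X'_H=X_H$. For each $u\notin H$, using fresh randomness, replace $X_u$ with probability

$$p_u=\big(1-g_u(X_u)/a_u(X_u)\big)_+$$

by a draw from the density $(g_u-a_u)_+/t_u$. Call the result $X'_u$.

Given $(Z,W,X_{<u},X'_{<u})$, the variable $X_u$ has density $a_u$. Under the same conditioning, $X'_u$ therefore has density $g_u$ and $p_u$ has mean $t_u$. Consequently:

> Given $(Z,W,X_H)$, the variables $X'_u$, $u\notin H$, are independent with densities $g_u(\cdot\mid Z_u)$.

Let $d_{\rm Ham}$ denote Hamming distance. By (7), the chain rule, Pinsker's inequality and Cauchy–Schwarz,

$$\mathbb E\,d_{\rm Ham}(X,X')\le\sum_{u\notin H}\mathbb E\,t_u\le n\delta.\tag{9}$$

*Step 3: stability of the posterior conditionals.* Write $\pi_v$ and $\pi_v'$ for $\pi_v(\cdot\mid Z_{\prec v},X)$ and $\pi_v(\cdot\mid Z_{\prec v},X')$. We claim that

$$\sum_v\mathbb E\,\mathrm{TV}(\pi_v,\pi'_v)^2\le Cn\delta\log(1/\delta).\tag{10}$$

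Define a reference law $R$ for $(X,Z,X')$ as follows. Draw $(X,Z)$ from $P$. Then, independently for each $u\notin H$, replace $X_u$ with probability $\delta$ by a draw from $\nu$.

Given $(X,Z)$, compare the two resampling kernels at $u$ by revealing whether a replacement occurs. The replacement density in Step 2 is at most $e^B/t_u$. So the divergence of that kernel from the reference kernel is at most

$$p_u\log(1/\delta)+2\delta+p_u\log(e^B/t_u).$$

Take expectations and sum over $u$. The function $t\log(1/t)$ is concave, and increasing on $[0,1/e]$. With (6) and (9), this gives

$$\mathrm{KL}\big(\mathrm{Law}(X,Z,X')\,\|\,R\big)\le Cn\delta\log(1/\delta).\tag{11}$$

Let $A_v=\int\sqrt{\pi_v\pi'_v}\,d\lambda$. Under $R$, the law of $Z$ given $(X,X')$ is $\pi(\cdot\mid X)$. Each $\sqrt{\pi_v\pi_v'}/A_v$ is a conditional probability density, so

$$\mathbb E_R\left[\sqrt{\frac{\pi(Z\mid X')}{\pi(Z\mid X)}}\ \prod_vA_v^{-1}\right]=1.$$

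We have $A_v^2\le1-\mathrm{TV}(\pi_v,\pi_v')^2$, and hence $-\log A_v\ge\frac12\mathrm{TV}(\pi_v,\pi_v')^2$. The bound on the emissions gives

$$\pi(Z\mid X')/\pi(Z\mid X)\ge e^{-4B\,d_{\rm Ham}(X,X')}.$$

The entropy inequality and (11) now yield

$$\frac12\sum_v\mathbb E\,\mathrm{TV}(\pi_v,\pi_v')^2-2B\,\mathbb E\,d_{\rm Ham}(X,X')\le Cn\delta\log(1/\delta).$$

Together with (9), this proves (10).

*Step 4: counting.* Let $v$ be deficient with $u=u(v)\notin H$, and put $q'_v=\gamma_v(Z_{\prec v},X'_{C_v},W)$. Condition on $Z$, $W$ and all coordinates of $X'$ other than $u$. Then $q'_v$ is fixed, and $X'_u$ has density $g_u$.

By (S) and the triangle inequality, $\mathrm{TV}(q_v',\pi'_v)\ge\tau/2$ throughout at least one of $\mathcal X_-$ and $\mathcal X_+$. This event therefore has probability at least $\kappa$. It implies one of the three events

$$X_{C_v}\ne X'_{C_v},\qquad\mathrm{TV}(q_v,\pi_v)\ge\tau/4,\qquad\mathrm{TV}(\pi_v,\pi'_v)\ge\tau/4.$$

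Sum their probabilities over these $v$. The first sum is at most $(k/\sqrt\delta)\,n\delta$, by (9) and the definition of $H$. The second is at most $8n\varepsilon/\tau^2$, by (6) and the inequalities of Pinsker and Markov. The third is at most $Cn\sqrt\delta/\tau^2$, by (10). Thus

$$\kappa\big(m-kn\sqrt\delta\big)\le n\sqrt\delta\,\big(k+C\tau^{-2}\big).$$

Since $\sqrt\delta=\varepsilon^{1/4}$, substitution in (8) proves (b).

For (3), choose $r$ in (b) so that $\Gamma^{r+1}\varepsilon^{1/4}\le1$, and choose $r$ in (a) so that $C\rho^r\le\varepsilon$. ∎

## C Proof of Theorem 2

Let $f_v$ be the mean of $\pi_v(\cdot\mid z_{\prec v},x)$, regarded as a function of $x\in[0,1]^n$. Section F shows that, for some $c_1,\rho\in(0,1)$,

$$\frac{\partial f_v}{\partial x_u}\ge c_1^{r+1}\quad\text{if }u\in D_r(v),\qquad\Big|\frac{\partial f_v}{\partial x_u}\Big|\le C\rho^{|u-v|}\quad\text{for all }u.\tag{12}$$

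Put $\ell=\log(1/\varepsilon)$. Fix $L\ge1$ and an integer $1\le r\le c_0\ell$. Here $c_0\le1$ is small enough that $\tau:=c_1^{r+1}\ge4\varepsilon^{1/8}$.

Call $v$ *light* if $|C_v|\le Lr$. Call $u$ *missed* if $u\in D_r(v)\setminus C_v$ for some light vertex $v=v(u)$. Let $\mathcal M$ be the set of missed vertices.

*Step 1: few vertices are missed.* We show that

$$|\mathcal M|\le CLr(\beta+1)n/\ell.\tag{13}$$

As in lower bounds for index coding (Bar-Yossef et al., 2011), we recover many unread observations from the shared information.

Draw an arc from $u\in\mathcal M$ to $u'\in\mathcal M$ if $u'\in C_{v(u)}$ or $0<|u-u'|\le C_1r$, where $C_1\ge2$ is a large constant. There are no loops, and out-degrees are at most $(L+2C_1)r$. By Turán's theorem there is an independent set $T$ with $|T|\ge|\mathcal M|/(CLr)$. The vertices $v(u)$, $u\in T$, are distinct, and their neighborhoods avoid $T$.

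Fix $z$ and $x_{V\setminus T}$, and let $F(x_T)=(f_{v(u)})_{u\in T}$. By (12), the Jacobian of $F$ has diagonal entries at least $\tau$. In each column, the absolute values of the other entries sum to at most $C\rho^{(C_1-1)r}$, which is at most $\tau/2$ for large $C_1$. Averaging the Jacobian along a segment gives

$$\|F(y)-F(y')\|_1\ge\tfrac\tau2\|y-y'\|_1.$$

The vector $\widehat F$ of means of the factors $q_{v(u)}$ is a function of $(Z,W,X_{V\setminus T})$. By (6) and Pinsker's inequality,

$$\mathbb E\|\widehat F-F(X_T)\|_1\le\sqrt{|T|n\varepsilon}.$$

Let $\widehat X$ be a measurable minimizer of $\|\widehat F-F(\cdot)\|_1$ over $[0,1]^T$. If $|T|\ge n\sqrt\varepsilon$, then

$$\mathbb E\|\widehat X-X_T\|_1\le\frac4\tau\sqrt{|T|n\varepsilon}\le|T|\varepsilon^{1/8}.$$

If $X_T$ were redrawn from its emission laws, the conditional expectation of $\exp(-\varepsilon^{-1/8}\|\widehat X-X_T\|_1)$ would be at most $(C\varepsilon^{1/8})^{|T|}$, because those laws have bounded Lebesgue densities. By (7), the chain rule and the entropy inequality,

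$$n(\beta+\varepsilon)\ge|T|\,(\ell/8-C).$$

Hence $|T|\le C(\beta+1)n/\ell$. The same bound is immediate if $|T|<n\sqrt\varepsilon$. This proves (13).

*Step 2: most observations are read often.* Put $m=c\ell/(\beta+1)$. Take $c$ small enough that $2m\le c_0\ell$ and that (13) gives $|\mathcal M|/n\le Lr/m$. Let $N(u)=|\{v:u\in C_v\}|$. Its average over $u$ is $s$.

Split the path into at most $2n/r$ blocks of at most $r$ vertices. In each block, form a binary tree by taking the earliest vertex as root and recursing on its two sides. Count each vertex among its own ancestors. If $v$ is an ancestor of $u$, then $u\in D_r(v)$.

If $u$ is not missed and its block contains only light vertices, then every ancestor of $u$ reads $X_u$. Fewer than $2^t$ vertices in a block have at most $t$ ancestors. The blocks containing a vertex that is not light cover at most $sn/L$ vertices. Therefore

$$\frac{|\{u:N(u)\le t\}|}{n}\le\frac{Lr}m+\frac sL+\frac{2^{t+1}}r.\tag{14}$$

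If $m<s+1$, there is nothing to prove. Otherwise, for each integer $0\le t\le\log_2(m/(s+1))$, set

$$\eta_t=\Big(\frac{(s+1)2^t}m\Big)^{1/3},\qquad L=\frac{s+1}{\eta_t},\qquad r=\Big\lceil\frac{2^t}{\eta_t}\Big\rceil\le2m.$$

The right side of (14) is then at most $5\eta_t$, and $\sum_t\eta_t<5$. Thus

$$s\ge\sum_t(1-5\eta_t)\ge\log_2\frac m{s+1}-25,$$

which is the lower bound.

*The converse.* Generate the multiples of $2^k$ first, from left to right. At each of them, the exact conditional is a finite table indexed by the preceding generated state, with entries bounded below. Store the logarithms of its entries in $W$ to accuracy $\varepsilon/2$. This uses $O(\ell)$ bits per table, and the renormalized table has divergence at most $\varepsilon$ from the exact one.

Generate the remaining vertices exactly by bisection. Each of the $k$ stages reads at most $n$ observations. ∎

## D Proofs of Theorem 3 and Corollary 2

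**Theorem 3.** Put $\Lambda=2I+L_G$ and $\rho=\Delta/(\Delta+2)$. The posterior is $\mathcal N(\Lambda^{-1}x,\theta\Lambda^{-1})$, and the true covariance of $X$ lies between $I$ and $2I$.

Let $K$ be the inverse of the restriction of $\Lambda$ to $V\setminus S$. That restriction equals $(\Delta+2)I-J$, where $J$ is nonnegative, has row sums at most $\Delta$, and agrees off the diagonal with the adjacency matrix of $G-S$. The Neumann series gives

$$K_{vu}\ge(\Delta+2)^{-r-1}\ \ \text{for }u\in D_r(v,S),\qquad\sum_uK_{vu}\le\tfrac12,\qquad\sum_{u\notin D_r(v,S)}K_{vu}\le\tfrac12\rho^{r+1}.\tag{15}$$

At $\theta=1$, the law $\pi_v(\cdot\mid z_S,x)$ is normal with variance $K_{vv}$. Its mean is $\sum_{u\notin S}K_{vu}x_u$ plus a linear function of $z_S$.

Write $\Lambda=U^\top U$, where $U$ is lower triangular in the order $\prec$ and has positive diagonal. Put $F=U\Lambda^{-1}$. Under the posterior, $UZ\sim\mathcal N(Fx,\theta I)$. Also $\|F\|_{\rm op}\le1$ and $2\le U_{vv}^2\le\Delta+2$.

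*Step 1: Theorem 1(b) holds for (4) at $\theta=1$.* Condition (S) follows from (15), with $\mathcal X_-=(-\infty,z_u-1]$ and $\mathcal X_+=[z_u+1,\infty)$. The proof of part (b) used boundedness only for (10), so it suffices to prove (10).

For $u\notin H$, put $\zeta_u=X_u-Z_u$ and $\zeta_u'=X_u'-Z_u$. Each $\zeta'_u$ is standard normal. By (7), the divergences $k_u$ of the laws of $\zeta_u$ from $\mathcal N(0,1)$ sum to at most $n\varepsilon$. With $L=4\log(1/\delta)$, the entropy inequality gives

$$\mathbb E(\zeta_u^2-L)_+\le4k_u+4\log(1+\sqrt2\,\delta).$$

The same bound holds for $\zeta_u'$ with $k_u=0$. By (9),

$$\mathbb E\|X-X'\|^2\le2\sum_{u\notin H}\mathbb E\big[(\zeta_u^2+\zeta_u'^2)\mathbf 1\{X_u\ne X'_u\}\big]\le Cn\delta\log(1/\delta).$$

Since $\mathrm{TV}(\pi_v,\pi_v')\le|(F(X-X'))_v|$, inequality (10) follows.

*Step 2: small bias forces a small gap.* Let $D=\operatorname{diag}(U)$, and reparametrize (5) by

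$$N=U(I-a)^{-1}D^{-1},\qquad\tilde b=Db,\qquad d_v=U_{vv}\sigma_v.$$

The matrix $N$ ranges over all unit lower triangular matrices, and

$$UZ=N\big(\tilde bX+\operatorname{diag}(d)\,\xi\big).$$

Let $N_v$ be column $v$ of $N$. Put $Y=N\tilde b-F$ and $\|Y\|_X^2=\mathbb E\|YX\|^2$. Up to a constant, the negative expected ELBO is

$$\frac1{2\theta}\Big(n+\sum_vd_v^2\|N_v\|^2+\|Y\|_X^2\Big)+n\log\theta-\sum_v\log d_v.\tag{16}$$

On a sublevel set of (16), $\theta$ stays in a compact subset of $(0,\infty)$, because the ELBO is at most the log-likelihood. The constraints in (5) then bound $d$, $N$ and $\tilde b$. So a minimizer exists.

At a minimizer, optimality in $d_v$ and in $\theta$ gives

$$d_v=\max\Big\{\frac{\sqrt\theta}{\|N_v\|},\frac{U_{vv}}M\Big\},\qquad2n\theta=n+\sum_vd_v^2\|N_v\|^2+\|Y\|_X^2.$$

Hence $d_v^2\|N_v\|^2\ge\theta$, and

$$\|Y\|_X^2\le n(\theta-1).\tag{17}$$

In particular $\theta\ge1$, and therefore $2/M^2\le d_v^2\le\theta$.

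Put $O=\sum_vd_v^2(\|N_v\|^2-1)$. Differentiate (16) along $N+t(N-I)$ at $t=0$. Since $(N-I)\tilde b=Y+F-\tilde b$, we obtain

$$O=-\|Y\|_X^2+\langle Y,\tilde b-F\rangle_X\le Cn\sqrt{\theta-1}.$$

The last step uses (17) and $\|\tilde b-F\|_X\le C\sqrt n$.

The gap of $q^\dagger$ at the true parameter satisfies

$$2n\operatorname{gap}(q^\dagger)=\sum_v(d_v^2-1-\log d_v^2)+O+\|Y\|_X^2.$$

Here $d_v^2-1\le\theta-1$, and

$$-\log d_v^2\le\log\|N_v\|^2\le\tfrac{M^2}2\,d_v^2(\|N_v\|^2-1).$$

It follows that

$$\operatorname{gap}(q^\dagger)\le(\theta^\dagger-1)+C\sqrt{\theta^\dagger-1}.$$

Step 1 now proves the lower bound when $\theta^\dagger\le2$. When $\theta^\dagger>2$, the bound is trivial for $\Gamma\ge\Delta$.

*Step 3: the converse.* In the exact conditional at $\theta=1$, set the coefficients of observations outside $D_r(v)$ to zero. By (15), the resulting encoder belongs to (5) and has gap at most $C\rho^{2r}$. Comparing its expected ELBO with that of the maximizer gives

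$$\tfrac12\big(\log\theta^\dagger+1/\theta^\dagger-1\big)\le C\rho^{2r}.$$

So $\theta^\dagger$ is bounded, and hence $\theta^\dagger-1\le C\rho^r$. ∎

**Corollary 2.** We follow the standard argument of Yang et al. (2020) and Alquier and Ridgway (2020). For each $\theta$,

$$\mathbb E\big[(p_\theta(X)/p_{\theta^*}(X))^\alpha\big]=e^{-n(1-\alpha)D^{(n)}_\alpha(\theta,\theta^*)}.$$

The entropy inequality and Jensen's inequality give

$$n(1-\alpha)\,\mathbb E\int D_\alpha^{(n)}\,d\widehat q_\theta\le\mathbb E\Big[\alpha\int\log\frac{p_{\theta^*}(X)}{p_\theta(X)}\,d\widehat q_\theta+\mathrm{KL}(\widehat q_\theta\|\Pi)\Big].$$

Replace $\log p_\theta(X)$ by its lower bound $\mathrm{ELBO}(\theta,\widehat q)$. By optimality, we may then substitute the encoder of Theorem 1(a) for $\widehat q$, and the prior conditioned on $|\theta-\theta^*|\le1/n$ for $\widehat q_\theta$. The resulting bound is $O(n\rho^r+\log n)$. ∎

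## E Proof of Corollary 1

By (3), it suffices to estimate $w_r(G)$, with lower bounds needed only for $r\le c\log n$. The arguments use standard elimination-tree, routing and expansion techniques. See Joret and Micek (2022) for the unaveraged bounds on paths.

**Elimination trees.** Let $U$ induce a connected subgraph in which every path has length at most $r$. Take its earliest vertex as a root, delete it, and recurse on the components. If $v$ is an ancestor of $u$, including $v=u$, then $u\in D_r(v)$.

Fewer than $\Delta^j$ vertices have at most $j$ ancestors. With $m=|U|$, it follows that

$$\sum_{v\in U}|D_r(v)|\ge\frac m2\log_\Delta\frac m2.\tag{18}$$

If $U$ is a path, the tree is binary. Induction and convexity then improve the bound to $(m+1)\log_2(m+1)-m$.

**Paths.** Partition the path into blocks with between $r/2$ and $r+1$ vertices. The preceding bound gives $w_r\ge\log_2r-2$.

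For the upper bound, use the order of Section 4 with $k=\lceil\log_2r\rceil$. The first stage contributes at most $n2^{-k}(2r+1)\le3n$ to $\sum_v|D_r(v)|$. Each later stage contributes at most $n$. So $w_r\le\log_2r+4$.

**Connected graphs.** Put $t=\lfloor r/(\Delta+1)\rfloor$. From a rooted spanning tree, repeatedly cut off a minimal subtree with at least $t$ vertices. Merge any remainder with an adjacent piece. The pieces are connected and have between $t$ and $(\Delta+1)t$ vertices. Applying (18) to each gives $w_r\ge c\log r$.

**Trees.** Ordering by depth gives $w_r\le r+1$. In a complete binary tree, the bottom subtrees of height $\lfloor r/2\rfloor$ cover at least half of the vertices. Applying (18) to each gives $w_r\ge cr$.

**Excluded minors.** Van den Heuvel et al. (2017) bound the weak $r$-coloring number by $\binom{r+2}2(2r+1)$ for planar graphs. For graphs with no $K_t$ minor, $t\ge4$, their bound is $\binom{r+t-2}{t-2}(t-3)(2r+1)$. Both also bound $w_r$.

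**Grids, upper bound.** Let $k=\lceil\log_2r\rceil$. The *level* of a vertex is the largest $j\le k$ such that $2^j$ divides one of its coordinates. Order the vertices by decreasing level.

At most $dn2^{-j}$ vertices have level $j$. If $j<k$, then $D_r(v)$ is confined to a cube of side less than $2^{j+1}$. Therefore

$$w_r\le\sum_{j<k}d\,2^{-j}2^{d(j+1)}+d\,2^{-k}(2r+1)^d=O(r^{d-1}).$$

**Grids, lower bound.** Fix an order and a subcube of side $t=\lfloor r/(3d)\rfloor$, with $N=t^d$ vertices. We may assume $t\ge32d$. Route each ordered pair of its vertices by changing the coordinates one after another. Each route has length at most $dt$, and each vertex lies on at most $dt^{d+1}$ routes.

Delete the vertices of the subcube in the given order. Call $(a,b)$ *dead* once the route from $a$ to $b$ or from $b$ to $a$ contains a deleted vertex. One deletion kills at most a fraction $2dt^{1-d}\le1/16$ of the pairs. Stop when the dead fraction $\phi$ first reaches $1/8$, so that $\phi\le3/16$.

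Call $a$ *good* if more than half of the pairs $(a,b)$ are then alive. At most $2\phi N$ vertices are not good. So at least $(\phi-4\phi^2)N^2\ge N^2/32$ dead pairs have a good endpoint. At least $t^{d-1}/(64d)$ deletions were needed to kill these pairs.

Let $v$ be one of those deleted vertices. It reaches a good vertex through later vertices in at most $dt$ steps. Any two good vertices are joined by two surviving routes. Hence $D_r(v)$ contains every good vertex, and there are at least $5N/8$ of them. Summing over disjoint subcubes gives $w_r\ge cr^{d-1}$.

**Expanders.** Suppose that the outer vertex boundary satisfies $|\partial U|\ge h|U|$ whenever $|U|\le n/2$, where $0<h\le1$. Let $S$ consist of the first $\lfloor hn/8\rfloor$ vertices. Let $F$ be a largest subset of $V\setminus S$ with $|F|\le n/2$ and $|\partial F\setminus S|\le h|F|/2$. Expansion gives $|F|\le2|S|/h\le n/4$.

Put $K=V\setminus(S\cup F)$. By maximality of $F$, every nonempty $U\subseteq K$ with $|U|\le n/4$ has $|\partial U\cap K|>h|U|/2$. Thus balls of radius $r-1$ in $G[K]$ have at least $\min\{(1+h/2)^{r-1},n/4\}$ vertices.

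The boundary of $S\cup F$ has at least $h(|S|+|F|)$ vertices, of which at most $h|F|/2$ are adjacent to $F$. So at least $h|S|/\Delta$ vertices $v\in S$ have a neighbor in $K$. For each of them, $D_r(v)$ contains one of the balls above. Therefore

$$c\min\{(1+h/2)^r,n\}\le w_r\le\Delta^{r+1}.\qquad∎$$

## F Proof of Proposition 1

The Hilbert distance between two positive functions is the oscillation of the logarithm of their ratio. It is unchanged when both are multiplied by the same positive function. Probability densities at Hilbert distance $t$ are at total variation distance at most $\tanh(t/4)$. A kernel with values in $[e^{-B},e^B]$ contracts Hilbert distance by the factor $\tanh B$ (Birkhoff, 1957).

**Forgetting on a path.** Truncation replaces at most two incoming messages, at distance $r$ from $v$, by constants. Each message is within Hilbert distance $2B$ of a constant. Hence $\mathrm{TV}(\pi^r_v,\pi_v)\le B(\tanh B)^r$.

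**Forgetting on a general graph.** Changing one neighbor changes a single-site conditional law by at most $\tanh B$ in total variation. So the Dobrushin influence matrix has row sums at most $\rho=\Delta\tanh B<1$.

Condition the posterior on all latent variables outside $D_r(v,S)$. Its single-site conditionals agree with those of the truncated model at every vertex at distance less than $r$ from $v$ in $G-S$. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) then bounds the distance between the marginals at $v$ by $\sum_{j\ge r}\rho^j$. Averaging over the added conditioning proves (F).

**Sensitivity of monotone models.** Let $f_v$ be the mean of $\pi_v(\cdot\mid z_S,x)$. For $u\notin S$,

$$\partial f_v/\partial x_u=\operatorname{Cov}\big(Z_v,h(Z_u)\mid z_S,x\big).$$

The conditional density is log-supermodular. For such densities, increasing functions are nonnegatively correlated, and their conditional expectations given a set of coordinates are increasing (Karlin and Rinott, 1980).

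Let $u\in D_r(v,S)$, and choose a shortest path from $v$ to $u$ in $G-S$. By the law of total covariance, the covariance above is at least its average after conditioning on all latent variables off this path.

The path is induced, so its variables then form a Markov chain $Y_0=Z_v,\dots,Y_j=Z_u$, with $j\le r$. The transition densities are proportional to $e^{Jyy'}\varphi(y')$, where the oscillation of $\log\varphi$ is bounded by a constant. The variance of $Y_0$ and all transition variances, for $y\in[0,1]$, are therefore at least some $c>0$.

If a function $F$ has difference quotients at least $t>0$, then

$$\frac d{dy}\mathbb E[F(Y_{i+1})\mid Y_i=y]=J\operatorname{Cov}\big(F(Y_{i+1}),Y_{i+1}\mid Y_i=y\big)\ge Jct.$$

Iterate this from $F=h$, and then take the covariance with $Y_0$. This gives $\partial f_v/\partial x_u\ge c_1^{r+1}$.

Choose $x_-<x_+$ such that $\mathcal X_-=[0,x_-]$ and $\mathcal X_+=[x_+,1]$ have positive $\nu$-measure. For laws on $[0,1]$, total variation is at least the difference of the means. This proves (S) and the first bound in (12).

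When $G$ is a path, each posterior transition contracts total variation by $\tanh B$. The covariance is then at most $C(\tanh B)^{|u-v|}$. The derivative is zero if $u\in S$ or if $S$ separates $u$ from $v$. This proves the second bound in (12).

**Sensitivity of finite-state chains.** Choose two states $a,a'$ with different emission laws. There are sets $\mathcal X_+$ and $\mathcal X_-$ of positive $\nu$-measure on which $\log\big(g(x\mid a)/g(x\mid a')\big)$ is at least $c$ and at most $-c$, respectively. Moving $x_u$ between them changes the likelihood vector at $u$ by Hilbert distance at least $2c$.

The vector $\pi_v$ is obtained from this vector by two kinds of operation: multiplication by positive vectors that do not depend on $x_u$, and at most $r$ applications of the transition matrix or its transpose. After normalization, all vectors involved lie in a fixed compact subset of the open simplex. On such a set, Hilbert distance is equivalent to total variation, and a nonsingular matrix acts as a bi-Lipschitz projective map. So $\pi_v$ changes by at least $c^{r+1}$, which proves (S). ∎
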